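# Compressive Sensing With Designed Side Information: The Gaussian Phase Transition Is Computable for Four Side Signals and Undecidable for Five

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many linear measurements are needed to reconstruct a signal exactly when $L$ side information signals are measured separately, by optimally designed kernels acting on long blocks of independent snapshots. For jointly Gaussian signals with any covariance and $L\le4$, we prove that the achievable measurement rates form a rational polyhedron. It is described by a finite linear program, which can be computed when the covariance is rational. For $L=5$, we prove that it is undecidable whether a given rate vector is achievable. Undecidability persists when the kernels are replaced by arbitrary quantizers and the cost is the high-resolution sum rate. For one side signal, we also determine the region for every Gaussian mixture model with labels independent across snapshots, and for every piecewise analytic memoryless source, under vanishing block error probability. This region has a single-letter formula, and it is attained by filtering each snapshot and then mixing the snapshots at random.

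**Index Terms**—Compressive sensing with side information, projection kernel design, phase transitions, Gaussian mixture models (GMM), four subspace problem, undecidability.

## I. INTRODUCTION

Compressive sensing recovers a structured signal from few linear measurements, and fewer still are needed when a correlated signal is measured too. For signals drawn from a Gaussian mixture model (GMM), Renna *et al.* [2] bounded the number of random measurements at which the minimum mean squared error (MMSE) vanishes with the noise. Chen, Renna, and Rodrigues showed that designing the kernel of the signal of interest hardly moves this phase transition [3], whereas designing the kernel of the side information does [1]. They located the transition for one Gaussian side signal. For a GMM they gave a sufficient condition, by dividing the rows of the kernel among the classes.

A scene usually consists of many patches that can be measured jointly, and several modalities may provide side information. We therefore ask:

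*What is the smallest number of measurements that any design of the side information kernels can reach?*

Long-block limits of linear measurement are known for a single source [4] (see also [5]), and for linearly correlated sources that must all be reconstructed [6]. Side information need not be reconstructed, so ours is a helper problem. For discrete sources, the case of one helper was solved by Wyner [7] and by Ahlswede and Körner [8]. Several helpers can gain by aligning their encoders [9], and no general solution is known.

For Gaussian signals, the problem is the real version of distributed linear computation, which includes the repair of storage codes [10]. Over finite fields, and allowing nonlinear codes, Sun recently settled two encoders and showed that the answer for three scalar observations depends on a cross-ratio [11]. Generic symmetric instances are treated in [12]. To our knowledge, the region for three or four encoders with arbitrary observations was not known, even for linear schemes.

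Our contributions are:

- The exact region for every Gaussian source with at most four side signals. It is a rational polyhedron, computable from any rational covariance (Theorems 1 and 2).
- A proof that four is the limit. With five Gaussian side signals, achievability is undecidable, both for linear kernels and for arbitrary quantizers at high resolution (Theorem 3).
- The exact region, an optimal design, and a strong converse for one side signal and any memoryless GMM or piecewise analytic source (Theorem 4).

Systems of four subspaces are classified [13], [14] and have a decidable theory, while systems of five do not [15]. This does not settle our problem, since four side signals and the signal of interest already form five subspaces. We remove the signal of interest from the count by means of the noncommutative rank theorem [16], [17].

The undecidability proof starts from a group of Kharlampovich [18], following Slofstra [19] and Kühne and Yashfe [20]. Related results concern limits of entropy functions [21], network coding [22], and Gaussian network capacity [23]. Invariant subspaces are a familiar feature of optimal repair [24], and our entropy estimates are in the spirit of [25]. The additional work here is to use only five encoders, and to extract an exact invariant subgroup from arbitrary near-optimal quantizers.

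### A. Organization

Section II gives the model, Section III the results, and Section IV two examples. Section V concludes. The proofs are in the Appendices.

### B. Notation

Transposition is written $\top$, and $\mathcal V^T$ is the direct sum of $T$ copies of $\mathcal V$. A matrix defined for one snapshot acts on a block snapshot by snapshot. We write $a^+=\max\{a,0\}$. Entropy $H$ and mutual information $I$ are in bits.

## II. SYSTEM MODEL

A snapshot consists of a signal of interest $\mathbf x\in\mathbb R^{n_0}$ and side signals $\mathbf s_l\in\mathbb R^{n_l}$, $l=1,\dots,L$. We stack $T$ independent and identically distributed snapshots, keep the same symbols for the stacked vectors, and observe

$$\mathbf y_0=\mathbf\Phi_0\mathbf x,\qquad \mathbf y_l=\mathbf\Phi_l\mathbf s_l,\qquad \mathbf\Phi_l\in\mathbb R^{m_l\times n_lT}.\tag{1}$$

*Definition:* A vector $(R_0,\dots,R_L)$ is *achievable* if, for every $\epsilon>0$, there are $T$, kernels with $m_l\le(R_l+\epsilon)T$, and a measurable decoder that returns $\mathbf x$ with probability at least $1-\epsilon$. The set of achievable vectors is $\mathcal R$.

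This is the criterion of [4]. For Gaussian signals, the conditional covariance of $\mathbf x$ given the measurements is deterministic, so the best recovery probability is zero or one. It is one exactly when the MMSE under additive white Gaussian noise vanishes with the noise variance, which is the criterion of [1]. Our converses allow $\mathbf\Phi_0$ to be designed, and our achievability proofs work with a random Gaussian $\mathbf\Phi_0$.

Theorem 3 also concerns digital sensors. Sensor $l$ then sends an arbitrary finite-valued function $Q_l$ of its block $\mathbf s_l$, and $\mathbf x$ is not measured. Let $R(D)$ be the infimum of $T^{-1}\sum_l\log|\mathrm{range}(Q_l)|$ over all $T$ and all such codes with $\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2\le DT$.

## III. THE NUMBER OF MEASUREMENTS FOR EXACT RECONSTRUCTION

### A. Gaussian Sources: Up to Four Side Signals

Subtract the means. Let $\mathcal X$ and $\mathcal V_l$ be the spaces of scalar random variables spanned by the entries of $\mathbf x$ and $\mathbf s_l$ in one snapshot, and let $r=\dim\mathcal X$. The ways of computing a component of $\mathbf x$ from the side signals form the space

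$$C_0=\Big\{(v_1,\dots,v_L)\in\bigoplus_l\mathcal V_l:\ \sum_lv_l\in\mathcal X\Big\}.\tag{2}$$

Let $\pi:C_0\to\mathcal X$ be the sum map.

A *pattern* $M$ consists of finite-dimensional spaces $M_0,\dots,M_L$ and linear maps $M_0\to M_l$ for $l\ge1$. In other words, it is a representation of a star quiver. It describes $\dim M_0$ computations that share $\dim M_l$ measurements of side signal $l$. The source defines a pattern $C$, with $C_l=\mathcal V_l$ and the coordinate projections.

A homomorphism $\phi\in\mathrm{Hom}(M,C)$ is a tuple of linear maps $\phi_i:M_i\to C_i$ commuting with the structure maps. For a subspace $\mathcal F\subseteq\mathcal X$, put

$$h_{\mathcal F}(M)=\operatorname{codim}\{u\in M_0:\ \pi\phi_0(u)\in\mathcal F\text{ for all }\phi\in\mathrm{Hom}(M,C)\}.\tag{3}$$

This quantity is additive over direct sums of patterns.

**Theorem 1:** For a Gaussian source and any $L$, the region $\mathcal R$ is the closure of the set of vectors that satisfy

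$$R_l\ge\sum_M\theta_M\dim M_l,\qquad l=1,\dots,L,\tag{4}$$

$$R_0+\sum_M\theta_Mh_{\mathcal F}(M)\ge r-\dim\mathcal F\qquad\text{for all }\mathcal F\subseteq\mathcal X,\tag{5}$$

for some finitely supported weights $\theta_M\ge0$ on the indecomposable patterns.

*Proof:* See Appendix A. ∎

The weight $\theta_M$ is the number of uses of $M$ per snapshot. Condition (5) resembles Hall's marriage condition: even if $\mathcal F$ were given to the decoder, enough measurements must remain for the rest of the signal. In general there are infinitely many patterns and subspaces. The next theorem makes both lists finite.

**Theorem 2:** For every Gaussian source with $L\le4$, the region $\mathcal R$ is a polyhedron defined by finitely many inequalities with integer coefficients. An algorithm computes these inequalities from any rational covariance matrix.

More precisely, for $L=4$ the region is given by (4) and (5), without closure, with weights on a finite list $\mathcal L$ of patterns and on one formal limit pattern $G$. Both are specified in Appendix A.

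*Proof:* See Appendix A. ∎

We make three observations.

1) For $L=1$, the only useful pattern is $\mathbb R\to\mathbb R$. The conditions reduce to $R_0+R_1\ge r$ and $R_0\ge r-\dim(\mathcal X\cap\mathcal V_1)$, in agreement with [1, Theorem 1].

2) For $L=3$, there are twelve indecomposable patterns [14], and four of them have $h_{\mathcal F}\equiv0$. Seven of the others take one measurement from each signal in a nonempty subset. The last has dimensions $(2;1,1,1)$ and makes three measurements serve two computations. These eight patterns generate an optimal design for every covariance.

3) Locally Lipschitz sensors with a locally Lipschitz decoder do not enlarge $\mathcal R$. Indeed, choose a density point of the success set, within the support of the source, at which all sensors are differentiable along that support. In any direction annihilated by their derivatives, the decoder output changes by $o(t)$ over a distance $t$. Such a direction therefore leaves $\mathbf x$ unchanged, and the derivatives are linear kernels that recover $\mathbf x$.

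### B. Gaussian Sources: Five Side Signals

Let $\mathbf x=(\mathbf x_a,\mathbf x_b)\in\mathbb R^{2m}$ and $\mathbf s_3,\mathbf s_4,\mathbf s_5\in\mathbb R^n$ be independent standard Gaussian vectors, and set

$$\begin{aligned}\mathbf s_1&=\mathbf J\mathbf x_a+\mathbf s_3+\mathbf A\mathbf s_4+\mathbf B\mathbf s_5,\\ \mathbf s_2&=\mathbf J\mathbf x_b+\mathbf s_3+\mathbf s_4+\mathbf s_5.\end{aligned}\tag{6}$$

Here $\mathbf A,\mathbf B$ are integer matrices and $\mathbf J$ consists of $m$ columns of $\mathbf I_n$. Two sensors see the signal in interference, and three see the interferers.

Fix a finitely presented solvable group $\Gamma$ with undecidable word problem. Such a group exists by [18].

**Theorem 3:** An algorithm maps each word $w$ in the generators of $\Gamma$ to a source of the form (6) for which the following are equivalent:

- (a) $w\ne1$ in $\Gamma$;
- (b) $(0,m,m,m,m,m)\in\mathcal R$;
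- (c) $\displaystyle\liminf_{D\to0}\frac{R(D)}{\frac12\log(1/D)}\le5m$.

Hence (b) and (c) are undecidable for Gaussian sources with integer covariance and five side signals.

*Proof:* See Appendix B. ∎

The number $5m$ is the cut-set bound, so one cannot even decide whether this elementary bound is tight. Adding zero side signals extends the result to every $L\ge5$. Thus, for Gaussian sources with rational covariance, achievability of a rational rate vector is decidable if and only if $L\le4$.

### C. GMM Sources

Let $L=1$ and write $\mathbf s=\mathbf s_1$. We call the source *piecewise analytic* if each snapshot has the form $(\mathbf x,\mathbf s)=(f_c(\mathbf u),g_c(\mathbf u))$. The label $c$ takes countably many values. Given $c$, the vector $\mathbf u$ has a density on an open set where $f_c$ and $g_c$ are real analytic. A GMM has affine maps and Gaussian $\mathbf u$. Sparse signals with absolutely continuous amplitudes are also included.

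For a linear function $\mathbf z$ of a snapshot, let $d(\mathbf z)$ be the expected rank of its Jacobian with respect to $\mathbf u$. For a GMM,

$$d(\mathbf z)=\sum_c\Pr(c)\operatorname{rank}\operatorname{Cov}(\mathbf z\mid c).$$

**Theorem 4:** For a memoryless piecewise analytic source with one side signal, $\mathcal R$ is the closed convex hull of the pairs that satisfy

$$R_1\ge d(\mathbf K\mathbf s),\qquad R_0\ge d(\mathbf x,\mathbf K\mathbf s)-d(\mathbf K\mathbf s)\tag{7}$$

for some $\mathbf K\in\mathbb R^{n_1\times n_1}$. At rates outside $\mathcal R$, the recovery probability decays exponentially in $T$, uniformly over kernels and decoders.

*Proof:* See Appendix C. ∎

This is an analog counterpart of [7], [8], in which the auxiliary variable is a linear function of one snapshot. The optimal kernel has two stages. It first applies one of at most two filters $\mathbf K$ to each snapshot, and then applies a Gaussian matrix to the whole filtered block.

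## IV. EXAMPLES

### A. Three Gaussian Side Signals

Let $\mathbf s_1,\mathbf s_2$ be independent standard Gaussian vectors in $\mathbb R^2$, and put $\mathbf s_3=\mathbf s_1+\mathbf s_2$ and $\mathbf x=\mathbf s_1+\mathbf H\mathbf s_2$. The homomorphisms from the pattern $(2;1,1,1)$ correspond to pairs $\mathbf a$, $\mathbf c=\mathbf H^\top\mathbf a$, through

$$\mathbf a^\top\mathbf x=(\mathbf a-\mathbf c)^\top\mathbf s_1+\mathbf c^\top\mathbf s_3,\qquad \mathbf c^\top\mathbf x=(\mathbf H^\top\mathbf c-\mathbf c)^\top\mathbf s_2+\mathbf c^\top\mathbf s_3.$$

For $\mathbf H=\mathrm{diag}(2,3)$ and $\mathbf a=(1,1)^\top$, three side measurements recover $\mathbf x$. For $\mathbf H=2\mathbf I$, this pattern has $h_{\{0\}}=1$, and (5) shows that four are needed per snapshot when $R_0=0$, at any block length. Yet every subset of the signals has the same covariance rank in the two cases. This is the real form of the cross-ratio effect in [11].

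### B. A GMM With Many Classes

Suppose that, in every class, $\mathbf x$, $\mathbf s$, and $(\mathbf x,\mathbf s)$ have covariance ranks $r$, $r_s$, and $r+e$, with $e<r_s$. The condition in [1, Theorem 3] guarantees no saving when the number of side measurements is at most $e$ and below the number of classes. Using $\mathbf K=\mathbf I$ and $\mathbf K=\mathbf 0$ in Theorem 4 achieves

$$R_0=r-(1-e/r_s)R_1,\qquad 0\le R_1\le r_s.$$

Over long blocks, the saving is therefore at least linear in this range, however many classes there are.

## V. CONCLUSION

For Gaussian signals measured over long blocks, the optimal phase transition can be computed with up to four side signals and cannot be decided with five. With one side signal, it has a single-letter formula for every memoryless GMM.

We make no claim that the algorithm of Theorem 2 is efficient. We also leave open whether the five-signal region can be approximated algorithmically, whether the digital problem is decidable with three or four sensors, and what the region is for a GMM with two side signals.

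## APPENDIX A

### A. Proof of Theorem 1

A side kernel amounts to a subspace $\mathcal W_l\subseteq\mathcal V_l^T$ of dimension at most $m_l$. The signal is recovered exactly when the measurements span a space containing $\mathcal X^T$. A suitable $\mathbf\Phi_0$ thus exists if and only if

$$m_0\ge rT-\dim\Big(\mathcal X^T\cap\sum_l\mathcal W_l\Big),\tag{8}$$

and then almost every $\mathbf\Phi_0$ works.

*Converse.* Given successful kernels, let $M$ be the pattern with $M_l=\mathcal W_l$ and

$$M_0=\Big\{(v_l)\in\bigoplus_l\mathcal W_l:\ \sum_lv_l\in\mathcal X^T\Big\}.$$

It is a subpattern of $C^T$, and the $T$ components of the inclusion lie in $\mathrm{Hom}(M,C)$. The sum map therefore sends the subspace in (3) into $\mathcal F^T$, which gives

$$\dim\Big(\mathcal X^T\cap\sum_l\mathcal W_l\Big)\le T\dim\mathcal F+h_{\mathcal F}(M).$$

Decompose $M$ into indecomposables, and take as weights their multiplicities divided by $T$. By (8), conditions (4) and (5) hold with $R_l=m_l/T$.

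*Achievability.* We use the noncommutative rank theorem [16], [17]. Let $\mathcal B$ be a linear space of linear maps $U\to Y$ between finite-dimensional spaces. Then, for some $k\ge1$, there is a $k\times k$ block matrix with blocks in $\mathcal B$ whose rank is

$$k\min_{U'\subseteq U}\big(\operatorname{codim}U'+\dim\mathcal B(U')\big).\tag{9}$$

Here $\mathcal B(U')$ is the span of all images of $U'$. The rectangular case follows from the square case by padding with zeros.

By rounding up, we may assume that the weights are rational, with common denominator $T$. Let $M$ be the direct sum that contains each indecomposable $N$ exactly $T\theta_N$ times. Let $\mathcal B$ consist of the maps

$$(\pi\phi^1_0,\dots,\pi\phi^T_0):M_0\to\mathcal X^T,\qquad\phi^t\in\mathrm{Hom}(M,C).$$

For $U'\subseteq M_0$, put $\mathcal F=\sum_\phi\pi\phi_0(U')$. The components $\phi^t$ vary independently, so $\mathcal B(U')=\mathcal F^T$. Also $\operatorname{codim}U'\ge h_{\mathcal F}(M)$. By (5), the minimum in (9) is at least $T(r-R_0)$.

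The resulting block matrix is $\pi\psi_0$ for some $\psi\in\mathrm{Hom}(M^k,C^{Tk})$. Take $\mathcal W_l=\psi_l(M_l^k)$, which has dimension at most $TkR_l$. The image of $\pi\psi_0$ lies in $\mathcal X^{Tk}\cap\sum_l\mathcal W_l$. By (8), at most $TkR_0$ direct measurements are needed at block length $Tk$. ∎

### B. Proof of Theorem 2

After adjoining zero side signals, we may take $L=4$. Write $\underline M$ for the dimension vector of $M$, $|M|$ for its total dimension, and $[M,N]=\dim\mathrm{Hom}(M,N)$. Put $\delta=(2;1,1,1,1)$ and

$$\langle\alpha,\beta\rangle=\sum_{i=0}^4\alpha_i\beta_i-\alpha_0\sum_{l=1}^4\beta_l,\qquad\text{so that}\quad\langle\alpha,\alpha\rangle=\sum_{l=1}^4\Big(\alpha_l-\frac{\alpha_0}2\Big)^2.$$

We use the following facts about the quiver $\tilde D_4$. They hold over any field [13], [14].

- **(F1)** An indecomposable $N$ is *preprojective*, *regular*, or *preinjective* according as $\langle\delta,\underline N\rangle$ is negative, zero, or positive. The nonregular indecomposables correspond bijectively to the integer vectors $\alpha\ge0$ with $\langle\alpha,\alpha\rangle=1$ and $\langle\delta,\alpha\rangle\ne0$.
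- **(F2)** Direct sums of regular indecomposables form an abelian subcategory in which every indecomposable is uniserial. For each simple object $S$ and each $j\ge1$, there is a unique indecomposable $S[j]$ with top $S$ and length $j$. Its nonzero regular quotients are the $S[i]$ with $i\le j$.
- **(F3)** The regular indecomposables fall into infinitely many *tubes*, with no nonzero maps between different tubes. Three tubes have two simple objects, whose dimension vectors sum to $\delta$. Every other tube has one, whose dimension vector is a multiple of $\delta$. In all cases, $\underline{S[j+2]}-\underline{S[j]}$ is a positive multiple of $\delta$.
- **(F4)** If indecomposables $M,N$ do not lie in a common tube, then $[M,N]=\langle\underline M,\underline N\rangle^+$. For regular $M$, this equals $0$ if $N$ is preprojective, and $\langle\underline M,\underline N\rangle$ if $N$ is preinjective.

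*Step 1: $h_{\mathcal F}$ is a difference of Hom dimensions.* Let $\xi_1,\dots,\xi_k$ be a basis of the functionals on $\mathcal X$ that vanish on $\mathcal F$. Let $D_{\mathcal F}$ be the subpattern of $C^k$ with the same outer spaces and with central space $\{(c_i):\sum_i\xi_i\pi c_i=0\}$. Consider the linear map

$$\mathrm{Hom}(M,C^k)\to M_0^*,\qquad(\phi^i)\mapsto\sum_i\xi_i\pi\phi^i_0.$$

Its kernel is $\mathrm{Hom}(M,D_{\mathcal F})$. Its image is the annihilator of the subspace in (3). Hence

$$h_{\mathcal F}(M)=k[M,C]-[M,D_{\mathcal F}].\tag{10}$$

For every $\mathcal F$, both $|C|$ and $|D_{\mathcal F}|$ are at most $b=6+(r+1)|C|$.

For a pattern $N$, let $g(N)=\sum\langle\delta,\underline{N'}\rangle^+$, where the sum runs over its indecomposable summands $N'$ with multiplicity. The *limit pattern* $G$ is a formal symbol, to which we assign

$$\underline G=\delta,\qquad h_{\mathcal F}(G)=k\,g(C)-g(D_{\mathcal F}).$$

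Call a tube *ordinary* if it has one simple object and contains no summand of $C$. Let $\mathcal L$ be the set of isomorphism classes of indecomposables outside the ordinary tubes with total dimension at most $3b^2$. Only finitely many tubes are not ordinary, so $\mathcal L$ is finite.

*Step 2: Ordinary tubes are equivalent to $G$.* Let $M$ lie in an ordinary tube, with $\underline M=c\delta$. By (F4), $[M,N]=c\,g(N)$ for every indecomposable $N$ outside this tube. For $N$ inside it, $[M,N]\ge0=c\,g(N)$. Thus (10) gives

$$h_{\mathcal F}(M)\le c\,h_{\mathcal F}(G),$$

with equality unless $D_{\mathcal F}$ has a summand in the tube. In particular $0\le h_{\mathcal F}(G)\le2$, and a weight $\theta$ on $M$ can be replaced by a weight $c\theta$ on $G$.

Conversely, take patterns of dimensions $c_1\delta,\dots,c_p\delta$ from $p$ distinct ordinary tubes. Replace a weight $\theta$ on $G$ by the weights $\theta/(pc_i)$ on these patterns. This leaves (4) unchanged. For each $\mathcal F$, at most $b$ of the tubes contain a summand of $D_{\mathcal F}$, so the left side of (5) decreases by at most $2b\theta/p$. This bound is uniform in $\mathcal F$. Letting $p\to\infty$ shows that admitting $G$ adds no point to $\mathcal R$.

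*Step 3: Large patterns are unnecessary.* Let $M$ be indecomposable, outside the ordinary tubes, with $|M|>3b^2$. We find an indecomposable $M'$, also outside the ordinary tubes, and an integer $c>0$ such that

$$\underline M=\underline{M'}+c\delta,\qquad[M,N]=[M',N]+c\,g(N)\quad\text{whenever }|N|\le b.\tag{11}$$

It suffices to check indecomposable $N$.

Suppose that $M$ is nonregular. Write $\underline M=\alpha+j\delta$ with $\alpha\ge0$ and $j$ maximal. Since $\langle\alpha,\alpha\rangle=1$ and $\alpha\not\ge\delta$, every entry of $\alpha$ is at most $2$. Hence $|\langle\alpha,\underline N\rangle|\le2b$, and $|M|>3b^2$ forces $j>2b$. Let $M'$ be the indecomposable of dimension $\alpha+(j-1)\delta$. For integers $a,d$ with $|a|\le j-1$, we have

$$(a+jd)^+=(a+(j-1)d)^++d^+.$$

Together with (F4), this proves (11) with $c=1$.

Suppose that $M=S[j]$ is regular. The simple objects of its tube have total dimension at most $b$, so $j\ge b+2$. Take $M'=S[j-2]$.

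- If $N$ lies in the same tube, the image of a map from $M$ or $M'$ to $N$ has length at most $b$, so the map factors through $S[b]$. Hence $[M,N]=[M',N]$, while $g(N)=0$.
- If $N$ is preprojective or lies in another tube, all three terms vanish.
- If $N$ is preinjective, (11) follows from (F4) and bilinearity.

By (10) and (11), $h_{\mathcal F}(M)=h_{\mathcal F}(M')+c\,h_{\mathcal F}(G)$ for all $\mathcal F$. Repeating this reduction moves all remaining weight onto $\mathcal L\cup\{G\}$.

*Step 4: The linear program.* Each inequality (5) is now specified by a bounded integer vector, consisting of $\dim\mathcal F$ and the numbers $h_{\mathcal F}(M)$ for $M\in\mathcal L\cup\{G\}$. There are only finitely many such vectors. The feasible rates thus form the projection of a rational polyhedron, which is a closed rational polyhedron. By Theorem 1 and Steps 2 and 3, it equals $\mathcal R$.

Now let the covariance be rational, so that $C$ and $\pi$ have computable rational matrices. We use Tarski's theorem: first-order statements over the real algebraic numbers are decidable, and algebraic witnesses can be found [26]. For patterns of given dimensions, the following are first-order conditions on matrix entries: indecomposability, isomorphism, being a summand, and having a given Hom dimension.

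By (F2) and (F3), an indecomposable $M$ lies outside the ordinary tubes exactly when one of two conditions holds:

- $\underline M\notin\mathbb Z\delta$; or
- $M$ has a nonzero map to a regular indecomposable that is a summand of $C$ or has total dimension less than $6$.

Membership in $\mathcal L$ is therefore first-order. We can list representatives one at a time until no new class remains.

Finally, $h_{\mathcal F}(M)$ is given by (10), and $h_{\mathcal F}(G)$ depends only on $k$ and the dimension vectors of the summands of $C$ and $D_{\mathcal F}$. We can thus decide which candidate integer vectors are realized by some $\mathcal F$. This produces the linear program, and eliminating the weights gives $\mathcal R$. ∎

## APPENDIX B

### A. Construction for Theorem 3

Introduce noncommuting variables $g_i,\bar g_i$ for the generators of $\Gamma$ and their inverses, and four further variables $a,b,a',b'$. Let $\mathcal P_w$ consist of the polynomials

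$$g_i\bar g_i-1,\qquad\bar g_ig_i-1,\qquad\rho-1\ \text{ for each relator }\rho,\qquad a(w-1)b+a'(w-1)b'-1.$$

**Lemma 5:** If $w=1$, then $\mathcal P_w$ has no common zero in the endomorphism ring of a nonzero abelian group. If $w\ne1$, then for every $\epsilon>0$ there are $T$ and real $T\times T$ matrices $\mathbf Z$ with $\operatorname{rank}f(\mathbf Z)\le\epsilon T$ for all $f\in\mathcal P_w$.

*Proof:* A common zero defines an action of $\Gamma$. If $w=1$, the last equation then reads $0=1$.

Let $w\ne1$. Solvable groups are amenable, so $\Gamma$ has Følner sets. On a Følner set of size $T$, extend left multiplication by each $g_i$ to a permutation, and let $\bar g_i$ be its inverse. Along the Følner sequence, each fixed word acts by left multiplication on all but $o(T)$ points.

Hence $\operatorname{rank}(\rho-1)=o(T)$ for each relator. The permutation $w$ has $o(T)$ fixed points and so at most $T/2+o(T)$ cycles. Thus $\operatorname{rank}(w-1)\ge T/2-o(T)$. Choose $a,b,a',b'$ so that the two products are projections onto disjoint sets of $T/2-o(T)$ coordinates. ∎

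Rename the variables $z_1,\dots,z_p$, and let $\ell$ bound the degrees in $\mathcal P_w$. Consider vectors with coordinates $y_u$, indexed by the words $u$ in these variables of length at most $\ell$, and $y'_u$, indexed by the words of length at most $1$. Call $y_\emptyset$ and $y'_\emptyset$ the *free* coordinates. Define the following integer matrices, in which all unlisted outputs are zero.

- For each word $u$ of length less than $\ell$, the matrix $\mathbf E_u$ writes $y_u$ in position $y'_\emptyset$, and $y_{z_iu}$ in position $y'_{z_i}$ for every $i$.
- For each $f=\sum_uc_uu\in\mathcal P_w$, the matrix $\mathbf E_f$ writes $\sum_uc_uy_u$ in position $y'_{z_1}$.

List these matrices as $\mathbf E_1,\dots,\mathbf E_q$, and let $\mathbb R^n$ consist of $q$ such vectors. Put

$$\mathbf A=\mathrm{diag}(2\mathbf I,3\mathbf I,\dots,(q+1)\mathbf I).$$

Let $\mathbf B$ have off-diagonal blocks $\mathbf I$ and diagonal blocks $\mathbf E_i+\kappa\mathbf I$. Choose the integer $\kappa$ so that $\mathbf B$, $\mathbf B-\mathbf I$, and $\mathbf B-\mathbf A$ are nonsingular. Let $\mathbf P$ read the $2q$ free coordinates, and let $\mathbf J$ insert the other $m=n-2q$, so that $\mathbf P\mathbf J=\mathbf 0$. This defines the source (6).

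**Lemma 6:** Let $\mathcal M$ be a nonzero torsion-free abelian group. Suppose that a subgroup $\mathcal N\subseteq\mathcal M^n$ is invariant under $\mathbf A$ and $\mathbf B$, and that $\mathbf P:\mathcal N\to\mathcal M^{n-m}$ is bijective. Then $w\ne1$.

*Proof:* The quotient $\mathcal M^n/\mathcal N\cong\mathcal M^m$ is torsion-free. The matrix $\prod_{j\ne i}(\mathbf A-(j+1)\mathbf I)$ is a nonzero integer multiple of the projection onto block $i$. That projection therefore preserves $\mathcal N$, and $\mathcal N=\bigoplus_i\mathcal N_i$.

Invariance under $\mathbf B$ shows that all the $\mathcal N_i$ equal one group $\mathcal N_0$, which is invariant under every $\mathbf E_i$. The two free coordinates identify $\mathcal N_0$ with $\mathcal M^2$.

Define $Z_iv$ as coordinate $y'_{z_i}$ of the element of $\mathcal N_0$ with free coordinates $(0,v)$. This is an endomorphism of $\mathcal M$. Now let $y\in\mathcal N_0$ have free coordinates $(v,0)$. Then $\mathbf E_uy$ has free coordinates $(0,y_u)$, so $y_{z_iu}=Z_iy_u$. By induction, $y_u=u(Z)v$.

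Finally, $\mathbf E_fy$ has zero free coordinates and so vanishes. Hence $f(Z)v=0$ for all $f\in\mathcal P_w$ and all $v$, and Lemma 5 applies. ∎

### B. Proof That (a) Implies (b) and (b) Implies (c)

Let $w\ne1$, and take $\mathbf Z$ from Lemma 5. At block length $T$, let $\mathcal N_0$ consist of the vectors with

$$y_u=u(\mathbf Z)\mathbf v,\qquad y'_u=u(\mathbf Z)\mathbf v',\qquad\mathbf v,\mathbf v'\in\mathbb R^T.$$

Then $\mathbf E_u\mathcal N_0\subseteq\mathcal N_0$ and $\dim\mathbf E_f\mathcal N_0\le\epsilon T$. The space $\mathcal N=\mathcal N_0^q$ is a complement of the image of $\mathbf J$. Let $\mathbf\Psi$ be the matrix with $mT$ rows, null space $\mathcal N$, and $\mathbf\Psi\mathbf J=\mathbf I$.

Since $\mathbf A\mathcal N=\mathcal N$, the matrices $\mathbf\Psi\mathbf A$ and $\mathbf\Psi$ have the same row space. The restriction of $\mathbf\Psi\mathbf B$ to $\mathcal N$ has rank at most $q\epsilon T$. Let sensors $1$ to $4$ use $\mathbf\Psi$. Let sensor $5$ use a basis of the joint row space of $\mathbf\Psi$ and $\mathbf\Psi\mathbf B$, which has dimension at most $(m+q\epsilon)T$. The decoder computes

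$$\mathbf x_a=\mathbf\Psi(\mathbf s_1-\mathbf s_3-\mathbf A\mathbf s_4-\mathbf B\mathbf s_5),\qquad\mathbf x_b=\mathbf\Psi(\mathbf s_2-\mathbf s_3-\mathbf s_4-\mathbf s_5).$$

This proves (b).

Now assume (b), and fix successful kernels with slack $\epsilon<1$. Since $\mathbf x$ is a linear function of the side signals, each direct measurement can be replaced by one measurement at each sensor. Then $\mathbf x$ is a fixed linear function of at most $(5m+10\epsilon)T$ side measurements.

Quantize each measurement on $[-\log(1/D),\log(1/D)]$, with a step equal to a small constant times $\sqrt D$. For small $D$, the distortion is at most $DT$, and each measurement costs $(\frac12+o(1))\log(1/D)$ bits. Letting $D\to0$ and then $\epsilon\to0$ proves (c). ∎

### C. Proof That (c) Implies (a)

Take a sequence of codes witnessing (c). We suppress the sequence index, and put $\eta=\sqrt D\to0$ and $\Lambda=T\log(1/\eta)$. Write $a\lesssim b$ for $a\le b+o(\Lambda)$, and $a\approx b$ for $a-b=o(\Lambda)$. Note that $T=o(\Lambda)$.

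*Step 1: Reduction to integers.* Write each entry of $(\mathbf x,\mathbf s_3,\mathbf s_4,\mathbf s_5)$ as $\eta(k+\vartheta)$, with $k\in\mathbb Z$ and $\vartheta\in[0,1)$. Fix all the $\vartheta$ at values for which the conditional distortion is at most $DT$. The integers $k$ are then independent, with masses proportional to $e^{-\eta^2(k+\vartheta)^2/2}$. Uniformly in $\vartheta$, each has largest mass $O(\eta)$ and second moment $O(\eta^{-2})$.

From now on, $\mathbf x,\mathbf s_3,\mathbf s_4,\mathbf s_5$ denote these integer vectors, and $\mathbf s_1,\mathbf s_2$ are defined from them by (6). Each $Q_l$ is a function of the new $\mathbf s_l$, and $\sum_lH(Q_l)\lesssim5m\Lambda$.

Every random vector $\mathbf y\in\mathbb Z^N$ obeys the maximum entropy bound

$$H(\mathbf y)\le\frac N2\log\Big(2\pi e\Big(\frac{\mathbb E\|\mathbf y\|^2}N+\frac1{12}\Big)\Big).$$

Applied to the rounded estimation error, it gives $H(\mathbf x\mid Q_1,\dots,Q_5)\approx0$. Call a sequence of random vectors $\mathbf y\in\mathbb Z^{jT}$ *moderate* if $\mathbb E\|\mathbf y\|^2=O(T/\eta^2)$. Such a sequence satisfies $H(\mathbf y)\lesssim j\Lambda$. For any fixed set of $j$ snapshot coordinates of $(\mathbf x,\mathbf s_3,\mathbf s_4,\mathbf s_5)$, the bound on the masses gives the matching lower estimate.

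*Step 2: Equality in the cut-set bound.* The matrices $\mathbf A,\mathbf B,\mathbf A-\mathbf I,\mathbf B-\mathbf I,\mathbf B-\mathbf A$ are nonsingular. Therefore $\mathbf x$ and any three side signals determine the whole source, whose entropy is $\approx(2m+3n)\Lambda$. For a pair $\{i,j\}$ with complementary triple $K$, it follows that

$$2m\Lambda\lesssim H(\mathbf x\mid\mathbf s_K)\lesssim H(Q_i\mid\mathbf s_K)+H(Q_j\mid\mathbf s_K)\le H(Q_i)+H(Q_j).$$

Summed over the ten pairs, the right side is $\lesssim20m\Lambda$. All these inequalities are thus tight, and

$$H(Q_i)\approx m\Lambda,\qquad I(Q_i;\mathbf s_K)\approx0.$$

Put $Q=(Q_3,Q_4,Q_5)$. Given $Q$, the vectors $\mathbf s_3,\mathbf s_4,\mathbf s_5$ are independent, and the law of $\mathbf s_l$ depends only on $Q_l$. For $l\ge3$, take the pair $\{1,l\}$. Since $\mathbf P\mathbf s_2=\mathbf P(\mathbf s_3+\mathbf s_4+\mathbf s_5)$, the vector $\mathbf P\mathbf s_l$ is a function of $\mathbf s_K$. Hence

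$$H(\mathbf P\mathbf s_l\mid Q)\approx(n-m)\Lambda\approx H(\mathbf s_l\mid Q),\qquad l=3,4,5.\tag{12}$$

Let $\mathbf u_1=\mathbf s_3+\mathbf A\mathbf s_4+\mathbf B\mathbf s_5$ and $\mathbf u_2=\mathbf s_3+\mathbf s_4+\mathbf s_5$. Because $\mathbf x$ is independent of $Q$, we have $I(\mathbf x;Q_1,Q_2\mid Q)\approx2m\Lambda$, and so $H(Q_1,Q_2\mid\mathbf x,Q)\approx0$. For $i=1,2$, this yields

$$H(\mathbf u_i\mid Q)=H(\mathbf s_i\mid\mathbf x,Q)\lesssim H(\mathbf s_i\mid Q_i)\lesssim(n-m)\Lambda.\tag{13}$$

*Step 3: Vectors hidden by the interference.* Let $\mathbf y\in\mathbb Z^{nT}$ be moderate and independent of the source. For an integer linear function $\mathbf u\in\mathbb Z^{nT}$ of $(\mathbf s_3,\mathbf s_4,\mathbf s_5)$, define

$$\nu_{\mathbf u}(\mathbf y)=I(\mathbf y;\mathbf y+\mathbf u\mid Q)=H(\mathbf y+\mathbf u\mid Q)-H(\mathbf u\mid Q).$$

Let $\mathbf u,\mathbf u'$ be independent given $Q$. Data processing, and the fact that an independent summand cannot decrease entropy, give

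$$\nu_{\mathbf u+\mathbf u'}(\mathbf y)\le\nu_{\mathbf u}(\mathbf y)\le\nu_{\mathbf u+\mathbf u'}(\mathbf y)+H(\mathbf u+\mathbf u'\mid Q)-H(\mathbf u\mid Q).\tag{14}$$

Let the pair $(\mathbf y,\mathbf y')$ be independent of the source, with any dependence between its members. Then

$$\nu_{\mathbf u+\mathbf u'}(\mathbf y+\mathbf y')\le I(\mathbf y,\mathbf y';\mathbf y+\mathbf u,\mathbf y'+\mathbf u'\mid Q)\le\nu_{\mathbf u}(\mathbf y)+\nu_{\mathbf u'}(\mathbf y').\tag{15}$$

By (12)–(14), the value of $\nu_{\mathbf u}(\mathbf y)$ is the same, up to $o(\Lambda)$, for all

$$\mathbf u\in\{\mathbf s_3,\ \mathbf s_4,\ \mathbf s_5,\ \mathbf A\mathbf s_4,\ \mathbf B\mathbf s_5,\ \mathbf u_1,\ \mathbf u_2\}.$$

Write $\nu=\nu_{\mathbf s_3}$. Since $\mathbf A$ is injective, $\nu_{\mathbf A\mathbf s_4}(\mathbf A\mathbf y)=\nu_{\mathbf s_4}(\mathbf y)$, and likewise for $\mathbf B$ and $\mathbf s_5$. Applying (15) to $\mathbf u_2=\mathbf s_3+(\mathbf s_4+\mathbf s_5)$, and then (14), we obtain

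$$\nu(\mathbf A\mathbf y)\approx\nu(\mathbf B\mathbf y)\approx\nu(\mathbf y),\qquad\nu(\mathbf y+\mathbf y')\lesssim\nu(\mathbf y)+\nu(\mathbf y'),\qquad\nu(\mathbf y)\le H(\mathbf y).\tag{16}$$

*Step 4: An exact group.* Let $\omega_1,\omega_2,\dots$ be independent uniform variables, independent of the source. Let $\mathcal G$ be the additive group of moderate sequences in $\mathbb Z^T$ that are functions of finitely many $\omega_i$. Let $\mathcal G_0$ be the subgroup on which $H\approx0$, and put $\mathcal M=\mathcal G/\mathcal G_0$.

The group $\mathcal M$ is nonzero, since a uniform vector in $\{1,\dots,\lfloor1/\eta\rfloor\}^T$ has entropy $\approx\Lambda$. It is torsion-free, since multiplication by a nonzero integer preserves entropy.

Let $\mathcal N\subseteq\mathcal M^n$ consist of the classes with $\nu(\mathbf y)\approx0$. By (16), this set is well defined, closed under addition, and invariant under $\mathbf A$ and $\mathbf B$.

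Suppose that a class in $\mathcal N$ is annihilated by $\mathbf P$. Choose a representative with $\mathbf P\mathbf y=\mathbf 0$. Then

$$H(\mathbf y+\mathbf s_3\mid Q)=H(\mathbf P\mathbf s_3\mid Q)+H(\mathbf y+\mathbf s_3\mid\mathbf P\mathbf s_3,Q)\ge H(\mathbf P\mathbf s_3\mid Q)+H(\mathbf y).$$

By (12), $H(\mathbf y)\lesssim\nu(\mathbf y)\approx0$. The class is therefore zero.

*Step 5: Surjectivity.* We use the strong functional representation lemma [27]. If $I(V;Z)<\infty$, then $Z$ can be represented as a function of $V$ and of a variable $\Theta$ independent of $V$, with

$$H(Z\mid\Theta)\le I(V;Z)+\log(I(V;Z)+1)+4.$$

Fix $\mathbf v\in\mathcal G^{n-m}$. Let $(\tilde{\mathbf s},\tilde Q)$ be a copy of $(\mathbf s_4,Q_4)$, independent of $\mathbf v$ and of the source, and put $Z=(\mathbf v-\mathbf P\tilde{\mathbf s},\tilde Q)$. The vector $\mathbf v-\mathbf P\tilde{\mathbf s}$ is moderate, so (12) gives

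$$I(\mathbf v;Z)=H(\mathbf v-\mathbf P\tilde{\mathbf s}\mid\tilde Q)-H(\mathbf P\tilde{\mathbf s}\mid\tilde Q)\approx0.$$

The lemma provides $\Theta$ with $H(Z\mid\Theta)\approx0$. Draw $\tilde{\mathbf s}$ from its conditional law given $(\mathbf v,Z)$, and keep all these variables independent of the source. By (12) and (13),

$$\begin{aligned}H(\tilde{\mathbf s}+\mathbf s_3\mid Q,\Theta)&\le H(\tilde Q\mid\Theta)+H(\tilde{\mathbf s}+\mathbf s_3\mid Q,\tilde Q)\\&\approx H(\mathbf s_4+\mathbf s_3\mid Q)\le H(\mathbf u_2\mid Q)\lesssim H(\mathbf s_3\mid Q).\end{aligned}$$

Compute the three nonnegative quantities $\nu(\tilde{\mathbf s})$, $H(\mathbf v-\mathbf P\tilde{\mathbf s})$, and $\mathbb E\|\tilde{\mathbf s}\|^2$ under the conditional law given $\Theta$. Their averages are $o(\Lambda)$, $o(\Lambda)$, and $O(T/\eta^2)$. By Markov's inequality, some value of $\Theta$ makes each of them at most four times its average.

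Conditioning on this value does not change the law of $\mathbf v$. With one additional $\omega_i$, we can therefore construct $\mathbf y$ so that $(\mathbf v,\mathbf y)$ has the conditional law of $(\mathbf v,\tilde{\mathbf s})$. Then $\mathbf y\in\mathcal G^n$, $\nu(\mathbf y)\approx0$, and $H(\mathbf v-\mathbf P\mathbf y)\approx0$. Thus $\mathbf P$ maps $\mathcal N$ onto $\mathcal M^{n-m}$.

Finally, given $y\in\mathcal N$, choose $y'\in\mathcal N$ with $\mathbf Py'=-\mathbf Py$. Step 4 gives $y+y'=0$. Hence $\mathcal N$ is a subgroup on which $\mathbf P$ is bijective, and Lemma 6 gives $w\ne1$. ∎

## APPENDIX C

### A. Proof of the Converse in Theorem 4

Let $\partial$ denote the Jacobian with respect to the latent vectors of the block, with the labels fixed. By analyticity, the Jacobian ranks below are locally constant outside a closed null set. Put $\mathbf y=(\mathbf y_0,\mathbf y_1)$.

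Take a point outside this null set at which $\operatorname{rank}\partial(\mathbf x,\mathbf y)>\operatorname{rank}\partial\mathbf y$. The constant rank theorem gives local coordinates $(a,b)$ in which $\mathbf y$ depends only on $a$, while $\partial\mathbf x/\partial b\ne0$. For fixed $a$, the decoder is then correct only on a null set of $b$. By Fubini's theorem, success almost surely requires equality of the two ranks, and hence

$$m_0\ge\rho:=\operatorname{rank}\partial(\mathbf x,\mathbf\Phi_1\mathbf s)-\operatorname{rank}\partial(\mathbf\Phi_1\mathbf s).$$

For snapshot $t$, let $r_t=\operatorname{rank}\partial f$. Let $\mathcal S_t$ be the image of $\partial g$, and let $\mathcal E_t\subseteq\mathcal S_t$ be the image under $\partial g$ of the null space of $\partial f$. Split $\mathbf\Phi_1=[\mathbf\Psi_1,\dots,\mathbf\Psi_T]$ by snapshots. Then

$$\rho=\sum_tr_t+\dim\sum_t\mathbf\Psi_t\mathcal E_t-\dim\sum_t\mathbf\Psi_t\mathcal S_t.$$

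Let $\mathbf K_t$ be $\mathbf\Psi_t$ followed by the orthogonal projection that annihilates $\sum_{t'<t}\mathbf\Psi_{t'}\mathcal S_{t'}$. Adding the subspaces one at a time, and using $\mathcal E_{t'}\subseteq\mathcal S_{t'}$, we get

$$m_1\ge\dim\sum_t\mathbf\Psi_t\mathcal S_t=\sum_t\dim\mathbf K_t\mathcal S_t,\qquad\dim\sum_t\mathbf\Psi_t\mathcal E_t\ge\sum_t\dim\mathbf K_t\mathcal E_t.$$

For a fixed matrix $\mathbf K$,

$$d(\mathbf K\mathbf s)=\mathbb E\dim\mathbf K\mathcal S_t,\qquad d(\mathbf x,\mathbf K\mathbf s)=\mathbb E[r_t+\dim\mathbf K\mathcal E_t].$$

The matrix $\mathbf K_t$ is independent of snapshot $t$. Only its null space matters, so it may be replaced by a square matrix. Taking expectations shows that $(\mathbb E\rho/T,\,m_1/T)$ dominates an average of the corner points in (7). It therefore lies in the stated hull.

Suppose that $m_l\le R_lT$ and that $(R_0,R_1)$ lies outside the hull. Then $\mathbb E\rho\ge(R_0+\gamma)T$, for some $\gamma>0$ depending only on the rates and the source. Changing one snapshot changes $\rho$ by at most $n_0+2n_1$. McDiarmid's bounded differences inequality now bounds the success probability by

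$$\Pr(\rho\le R_0T)\le\exp\!\Big(-\frac{2\gamma^2T}{(n_0+2n_1)^2}\Big).$$

The complement of the hull is open, so none of its points is achievable. ∎

### B. Proof of Achievability in Theorem 4

We use a standard fact of analog compression [4], [5]. Let $\mathcal Z$ be a countable union of manifolds of dimension at most $k$, and fix a point $\mathbf z$. Then almost every matrix $\mathbf G$ with $k+1$ rows separates $\mathbf z$ from all other points of $\mathcal Z$. Indeed, the pairs $(\mathbf G,\mathbf z')$ with $\mathbf z'\in\mathcal Z\setminus\{\mathbf z\}$ and $\mathbf G(\mathbf z'-\mathbf z)=\mathbf 0$ form countably many manifolds, each of dimension less than the number of entries of $\mathbf G$.

Since the hull is planar and $\mathcal R$ is closed, it suffices to achieve a convex combination $(R_0,R_1)$ of two corner points. Apply the two corresponding filters to the appropriate fractions of the snapshots, and call the filtered block $\mathbf z$. Let $\mathcal T$ be the open set of latent values at which the ranks are locally constant and

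$$\operatorname{rank}\partial\mathbf z\le(R_1+\epsilon)T,\qquad\operatorname{rank}\partial(\mathbf x,\mathbf z)-\operatorname{rank}\partial\mathbf z\le(R_0+\epsilon)T.$$

These ranks are sums of independent bounded terms, so $\Pr(\mathcal T)\to1$.

By the constant rank theorem, the values of $\mathbf z$ on $\mathcal T$ form countably many manifolds of dimension at most $(R_1+\epsilon)T$. For each value of $\mathbf z$, the compatible values of $\mathbf x$ form countably many manifolds of dimension at most $(R_0+\epsilon)T$.

Measure $\mathbf z$ and $\mathbf x$ with independent Gaussian matrices having $\lfloor(R_1+\epsilon)T\rfloor+1$ and $\lfloor(R_0+\epsilon)T\rfloor+1$ rows. The decoder first finds the unique consistent $\mathbf z$, and then the unique consistent $\mathbf x$. This rule is measurable because $\mathcal T$ is $\sigma$-compact. By the fact above and Fubini's theorem, for almost every pair of matrices it succeeds almost surely on $\mathcal T$. ∎
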